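\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\desc}{\mathrm{desc}}
\newcommand{\Rout}{\mathcal{R}_{\mathrm{out}}}

\begin{document}

\title{The Outer Bound for Strong Coordination over a Line of $N$ Agents Has Worst-Case Sum-Rate Ratio $\log_2N-O(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bloch and Kliewer gave a single-letter outer bound for strong coordination of three agents on a line, and its formula extends directly to $N$ agents. We determine how far this bound can underestimate the total communication rate, in the worst case over finite-alphabet targets, when private randomness is free and common randomness has any fixed finite rate. For three agents the worst-case ratio is exactly $3/2$. For $N$ agents it lies between $\log_2N-1$ and $\log_2N$. The upper estimate follows from superposition coding along a binary search tree. The lower estimate is a converse, valid for all block codes, for a family of targets with very large alphabets.
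\end{abstract}

\section{Introduction}

In strong coordination~\cite{CPC}, agents must produce actions that are close in total variation to independent samples of a target distribution. For two agents, the tradeoff between communication and common randomness is known~\cite{Cuff}. For three agents on a line, Bloch and Kliewer~\cite{BK} gave inner and outer bounds that yield the same communication rates when common randomness is unlimited. Their outer bound charges each set of links for the information that its messages reveal about the actions.

Later work found exact regions under extra assumptions. Satpathy and Cuff~\cite{SC} solved lines of any length when the messages must be independent of the actions, and noted that the problem without this requirement is unsolved. Vellambi, Kliewer and Bloch~\cite{VKB} designed a layered scheme for lines of any length. They proved it optimal with sufficient common randomness, with relays whose outgoing messages use no private randomness, and for Markov targets without common randomness. We know of no published determination of how far the outer bound of~\cite{BK} can lie from the capacity region.

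We answer this question for the sum rate, with free private randomness and any fixed finite rate of common randomness. For three agents, the bound can be raised by a factor arbitrarily close to $3/2$ on suitable targets, and never by more. For its $N$-agent form, the corresponding factor is within an additive $1$ of $\log_2N$. These are worst-case statements. Our targets have very large alphabets and do not have full support, and we do not characterize the capacity region in general.

The main contribution is the converse. It adapts two known ideas. One is that the endpoints of a random edge, in a graph without short cycles, share information that is hard to extract~\cite{Muchnik,CRZ}. The other is that the zero pattern of set disjointness limits product decompositions~\cite{Razborov,BP}. The code in our achievability proof is a layered code of the kind used in~\cite{SC,VKB}; what we add there is the comparison with the outer bound.

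\section{Problem Statement and Main Results}

\subsection{Motivating scenario}

An informal example shows what the outer bound misses. Three agents must all announce the same uniform $k$-bit string $s$. Agent~2 must also announce an independent uniform string $a\oplus b$, where the $k$-bit share $a$ must be known across the first link and $b$ across the second. If the shares are independent and uniform, each link reveals $k$ bits about the announcements, and the two links together reveal $2k$. Yet both links must carry $s$, and between them they must carry another $k$ bits for the shares, so the cost is $3k$.

A target distribution cannot directly require agents to know shares that they never announce. We will enforce this requirement through the support of the target, and then repeat the effect at every length scale of a long line.

\subsection{Problem setting and main result}

There are $N\ge3$ agents and $L=N-1$ links, and link $i$ leads from Agent $i$ to Agent $i+1$. The target $q$ is a distribution of $X=(X_1,\dots,X_N)$ on a finite set. We write $[N]=\{1,\dots,N\}$, and $\log$ has base $2$.

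\begin{definition}
In a code of length $n$ and rates $(R_0,\dots,R_L)$, each $M_i$ lies in a set of size $\lceil2^{nR_i}\rceil$. The common randomness $M_0$ is uniform and independent of $X_1^n\sim q_{X_1}^{\otimes n}$. Agent~1 draws $M_1$ given $(M_0,X_1^n)$. Agent $j\ge2$ draws $(X_j^n,M_j)$ given $(M_0,M_{j-1})$, with $M_N$ constant.
\end{definition}

Private randomness is unrestricted, as in the achievability proof of~\cite{BK}. The capacity region $\mathcal C(q)$ is the closure of the set of rates at which the total variation between the law of $X^n$ and $q^{\otimes n}$ can tend to zero.

For $T\subseteq[L]$, put $R(T)=\sum_{i\in T}R_i$ and $U_T=(U_i)_{i\in T}$.

\begin{definition}
The region $\Rout(q)$ consists of the rates for which some finite-alphabet distribution
\begin{equation}\label{eq:factor}
p(w)\,p(x_1,u_1|w)\prod_{j=2}^Np(x_j,u_j|w,u_{j-1}),
\end{equation}
with $u_N$ constant and $X\sim q$, satisfies
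\begin{equation}\label{eq:outer}
R_0+R(T)\ge\II(WU_T;X)\quad\text{for all }T,\qquad
R(T)\ge\II(WU_T;X_1)\quad\text{for }T\ne\emptyset.
\end{equation}
\end{definition}

For $N=3$, \eqref{eq:factor} and \eqref{eq:outer} are the two Markov chains and seven inequalities of the outer bound in~\cite[Theorem~1]{BK}. For larger $N$ we take this direct extension as a definition. No proof below relies on the converse of~\cite{BK}.

Let $\Sigma(q,R_0)$ and $\Sigma_{\mathrm{out}}(q,R_0)$ be the infima of $R_1+\dots+R_L$ over $\mathcal C(q)$ and $\Rout(q)$ at the given $R_0$. Let $\Gamma_N(R_0)$ be the least constant such that $\Sigma(q,R_0)\le\Gamma_N(R_0)\,\Sigma_{\mathrm{out}}(q,R_0)$ for every finite-alphabet $q$.

\begin{theorem}\label{th:main}
For every finite $R_0\ge0$, we have $\Gamma_3(R_0)=3/2$ and, for every $N\ge3$,
\[
\frac{N}{N-1}\log N-1\;\le\;\Gamma_N(R_0)\;\le\;\log N.
\]
\end{theorem}

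Theorem~\ref{th:main} follows from two more detailed results. A \emph{search tree} on the links is obtained by choosing one link as the root and recursing on the links to its left and to its right. The ancestors and descendants of link $i$, both including $i$, are denoted by $\anc(i)$ and $\desc(i)$. Each set $\desc(i)$ is an interval.

\begin{theorem}\label{th:ach}
If $(R_0,R_1,\dots,R_L)\in\Rout(q)$, then for every search tree
\[
\big(R_0,R(\anc(1)),\dots,R(\anc(L))\big)\in\mathcal C(q).
\]
\end{theorem}

Put $\Lambda_3=3$, and $\Lambda_N=N\log N-N+1$ for $N\ge4$. From here on, the constants in $O(\cdot)$ depend only on $N$.

\begin{theorem}\label{th:conv}
For every $N\ge3$ and every positive multiple $k$ of $N!$, there is a finite-alphabet target $q_k$ with the following properties.
\begin{enumerate}
\item $\Rout(q_k)$ contains a point with $R_0=0$ and $R_1=\dots=R_L=k+O(\log k)$.
\item Every point of $\mathcal C(q_k)$ satisfies
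\begin{equation}\label{eq:conv}
LR_0+R_1+\dots+R_L\ge k\Lambda_N-O(\log k).
\end{equation}
\end{enumerate}
\end{theorem}

These two theorems are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Letting $k\to\infty$ in Theorem~\ref{th:conv} gives $\Gamma_N(R_0)\ge\Lambda_N/L$, which implies both lower bounds.

The sum rate in Theorem~\ref{th:ach} is $\sum_{a=1}^LR_a|\desc(a)|$. We choose the tree at random. Let $2^g<N\le2^{g+1}$, draw $d$ uniformly from $\{0,\dots,2^g-1\}$, and let $v(a)$ be the exponent of $2$ in $a+d$. In each interval, take as root the link with the largest $v$. Then $|\desc(a)|\le\min\{L,2^{v(a)+1}-1\}$, so
\[
\EE|\desc(a)|\le\sum_{v=0}^{g-1}2^{-v-1}(2^{v+1}-1)+2^{-g}L=g-1+N2^{-g}.
\]
Some tree therefore multiplies the sum rate by at most $g-1+N2^{-g}$. This equals $3/2$ for $N=3$. It is at most $\log N$ because $x-1\le\log x$ on $[1,2]$.
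\end{IEEEproof}

\subsection{Applications}

\textbf{Insight 1: Forwarding along a balanced tree can be optimal to first order.} If $N=3$ or $N$ is a power of two, a balanced tree has $\sum_i|\anc(i)|=\Lambda_N$. Theorems~\ref{th:ach} and~\ref{th:conv} then give $\Sigma(q_k,0)=k\Lambda_N+O(\log k)$.

\smallskip
\textbf{Insight 2: No fixed budget of common randomness repairs the bound.} With unlimited common randomness, the three-agent outer bound gives the exact communication rates~\cite[Corollary~1]{BK}. On $q_k$, however, \eqref{eq:conv} keeps the ratio at least $\Lambda_N/L-o(1)$ whenever $R_0=o(k)$.

\section{Achievability Proof}\label{sec:ach}

We prove Theorem~\ref{th:ach} by the resolvability method of~\cite{Cuff,BK}. Fix a distribution satisfying \eqref{eq:factor} and \eqref{eq:outer}, and increase every link rate by $\delta>0$. Absorb $W$ into the auxiliary variable of the root. Given $W$, the $U_i$ form a Markov chain, so their joint law is now $\prod_ip(u_i|u_{\anc(i)\setminus\{i\}})$.

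Take independent uniform indices $m_0,\dots,m_L$ of rates $R_0,\dots,R_L$. Working down the tree, draw a codeword $u_i^n$ for each value of $(m_0,m_{\anc(i)})$, memorylessly given the codewords of the strict ancestors of $i$. Pass the selected codewords through $p(x|u_{[L]})$, and call the resulting law $\hat p$.

Call a nonempty set $T$ \emph{closed} if it contains the ancestors of its elements. For $x^n$ in the support of $q^{\otimes n}$, the ratio $\hat p(x^n)/q^{\otimes n}(x^n)$ is the average over index tuples of $p(x^n|u_{[L]}^n)/q^{\otimes n}(x^n)$. Replace a term by zero if
\[
p(x^n|u_T^n)/q^{\otimes n}(x^n)>2^{n(\II(U_T;X)+\delta/2)}\quad\text{for some closed }T.
\]
By the law of large numbers, the expected probability mass removed tends to zero.

For two index tuples, let $T$ be the set of links $i$ at which they have the same $(m_0,m_{\anc(i)})$. If $T$ is empty, the two terms are independent. Otherwise $T$ is closed, and the terms are independent given the shared codewords. Their expected product is then at most $2^{n(\II(U_T;X)+\delta/2)}$. The fraction of pairs with a given closed $T$ is at most $2^{-n(R_0+R(T))}$. By \eqref{eq:outer}, the truncated average has variance at most $2^L2^{-n\delta/2}$, uniformly in $x^n$. Hence the expected total variation between $\hat p_{X^n}$ and $q^{\otimes n}$ vanishes.

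Repeat this argument with $m_0$ fixed and $X_1$ in place of $X$, using the second family of inequalities in \eqref{eq:outer}. It shows that the law of $(m_0,X_1^n)$ approaches the product of the uniform law and $q_{X_1}^{\otimes n}$ in expected total variation. Fix codebooks for which both distances vanish.

The line code uses $M_0=m_0$ and $M_i=m_{\anc(i)}$. Agent~1 draws $M_1$ from $\hat p(\cdot|m_0,x_1^n)$. Agent $j\ge2$ draws uniformly each index $m_a$ whose interval $\desc(a)$ starts at link $j$, and copies the rest of $M_j$ from $M_{j-1}$. It generates its actions through $p(x_j|w,u_{j-1},u_j)$. By \eqref{eq:factor}, this code and $\hat p$ have the same conditional law given $(M_0,X_1^n)$, so their total variation vanishes. Letting $\delta\to0$ completes the proof.

\section{Converse Proof}\label{sec:conv}

We first define $q_k$ from a hidden random \emph{configuration}. We then show that a sequence of configurations with nearly uniform secrets needs large total entropy on the links. Finally, we extract such a sequence from an arbitrary code.

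\subsection{The target distribution}

\emph{Shares and secrets.} A \emph{window} is an interval $J\subseteq[N]$ of at least two agents. Link $i$ lies in an interval if Agents $i$ and $i+1$ both belong to it. For each $j\in J$, the window holds a share $a_{J,j}$ of $k/(|J|(|J|-1))$ bits. Write $a_J=(a_{J,j})_{j\in J}$. The secrets of Agent $j$ are $S_j=(S_{j,r})_{r=2}^N$, where
\[
S_{j,r}=\bigoplus_{J\ni j,\ |J|=r}a_{J,j}.
\]
For $1\le\ell\le N$, the secrets of one agent with $r>\ell$ have total length
\begin{equation}\label{eq:length}
\sum_{r=\ell+1}^N\frac{k}{r(r-1)}=k\Big(\frac1\ell-\frac1N\Big).
\end{equation}
In particular, $S=(S_1,\dots,S_N)$ has $kL$ bits.

\emph{States.} Each window has states $\sigma_J^\tau$ at levels $\tau=0,\dots,h$, where $h=N^4$. We set
\[
\sigma_J^0=a_J,\qquad\sigma_J^\tau=\big(\sigma_J^{\tau-1},(c_{J,K}^\tau)_K\big),
\]
where $K$ ranges over the other windows that intersect $J$. The new coordinates are constrained as follows.

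Fix $\tau\ge1$ and an intersecting pair $\{J,K\}$, ordered arbitrarily. Let $\mathcal A$ and $\mathcal B$ be the alphabets of $\sigma_J^{\tau-1}$ and $\sigma_K^{\tau-1}$, and let $D=|\mathcal A||\mathcal B|$. Free groups are residually finite: any finitely many nonidentity elements remain nonidentity in some finite quotient~\cite{LS}. So there is a finite group $\mathcal G$ with elements $\gamma(x,y)$, $(x,y)\in\mathcal A\times\mathcal B$, in which no nonempty reduced word of length at most $D^k$ in these elements equals the identity.

Form a bipartite graph on $\mathcal A\times\mathcal G$ and $\mathcal B\times\mathcal G$ by joining $(x,c)$ to $(y,c\,\gamma(x,y))$, and give this edge the label $(x,y)$. Edges at a common vertex have distinct labels. A cycle thus yields a reduced word equal to the identity, so the girth exceeds $D^k$. We require $c_{J,K}^\tau,c_{K,J}^\tau\in\mathcal G$ to satisfy
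\begin{equation}\label{eq:edge}
(\sigma_J^{\tau-1},c_{J,K}^\tau)\text{ is adjacent to }(\sigma_K^{\tau-1},c_{K,J}^\tau).
\end{equation}

A \emph{configuration} is a choice of all states that satisfies every constraint \eqref{eq:edge}. Its \emph{link variables} are $U_i=(\sigma_J^h:\text{link }i\text{ lies in }J)$, with alphabets $\mathcal U_i$. Together they determine the configuration.

\emph{Actions.} Put $\theta=k^{-2}$ and $\pi=\theta/8$. Draw a configuration uniformly. Given it, draw independent subsets $A_i,B_i\subseteq\mathcal U_i$ for all links $i$. Each of $A_i,B_i$ contains $U_i$, and contains every other element independently with probability $\pi$. The target $q_k$ is the law of
\[
X_j=(S_j,Y_j),\qquad Y_j=(B_{j-1},A_j),\qquad j\in[N],
\]
with $B_0$ and $A_N$ omitted. We write $\mu$ for the law, on any of these tuples of sets, that includes every element independently with probability $\pi$.

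\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}, part 1]
The pair $(U_{j-1},U_j)$ contains the states of all windows containing Agent $j$, and so determines $S_j$. Every constraint \eqref{eq:edge} involves two windows with a common agent. Agreement of the copies of a window's state can also be checked on consecutive links. Configurations are therefore defined by conditions on consecutive link variables, and the uniform configuration makes $U_1,\dots,U_L$ a Markov chain. Thus \eqref{eq:factor} holds with $W$ constant.

Fix the states of some windows, and assign arbitrary shares to the others. The number of completions does not depend on these shares. Indeed, proceeding level by level, a constraint \eqref{eq:edge} has $|\mathcal G|$ solutions if neither window is fixed, and one solution if exactly one is fixed. Hence the shares of the unfixed windows are conditionally independent and uniform. In particular, $S$ is uniform.

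Deleting the links of $T$ splits the agents into $|T|+1$ intervals $C$. If $j\in C$ and $2\le r\le|C|$, some window of size $r$ contains $j$ and lies inside $C$. Distinct secrets use distinct shares, so all these $S_{j,r}$ are jointly uniform given $U_T$. Counting the remaining bits by \eqref{eq:length},
\[
\II(U_T;S)\le\sum_C|C|\,k\Big(\frac1{|C|}-\frac1N\Big)=k|T|.
\]
Given the configuration, the law of $Y=(Y_1,\dots,Y_N)$ is at most $\pi^{-2L}\mu$. Hence $\II(U_T;Y|S)\le2L\log(1/\pi)$. The rates $R_0=0$ and $R_i=k+2L\log(1/\pi)$ satisfy \eqref{eq:outer}.
\end{IEEEproof}

\subsection{A combinatorial inequality}

In the next subsection, $\rho(J)$ will be an interval across which the shares of $J$ are known.

\begin{lemma}\label{lem:comb}
Assign to every window a set $\rho(J)$ with $J\subseteq\rho(J)\subseteq[N]$. Suppose that one of $\rho(J),\rho(K)$ contains the other whenever $J\cap K\ne\emptyset$. Let $\ell_j(s)$ be the largest size of a window $J\ni j$ with $|\rho(J)|\le s$, or $1$ if there is none. Then
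\[
\sum_{s=1}^L\Big(\sum_{j=1}^N\frac1{\ell_j(s)}-1\Big)\ge\Lambda_N.
\]
\end{lemma}

\begin{IEEEproof}
For $N=3$, the term $s=1$ equals $2$. At most one window has $|\rho(J)|=2$, so the term $s=2$ is at least $1$. For $N\ge4$, the claim is equivalent to
\begin{equation}\label{eq:int}
\sum_j\int_1^N\frac{ds}{\ell_j(s)}\ge N\log N.
\end{equation}
We compare both sides with the cost of a random tree.

\emph{Step 1: the tree.} Let $\mathcal K_j$ consist of $\{j\}$ and the sets $\rho(J)$ with $j\in J$ and $|J|\ge|\rho(J)|/2$. This is a chain of sets ending in $[N]$. For $F\in\bigcup_j\mathcal K_j$, let $w(F)$ be the number of chains containing $F$. Then $w(F)\ge|F|/2$.

Independently for each $F\ne[N]$, choose uniformly one of the chains containing $F$. Let the parent $F^+$ be the successor of $F$ in that chain. Let $\nu_F\le|F|$ be the number of singletons whose path to the root $[N]$ visits $F$. Induction on $|F|$ gives $\EE\nu_F=w(F)$, and $\nu_F$ is independent of $F^+$. Define
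\[
\Psi=\sum_{F\ne[N]}\int_{|F|}^{|F^+|}\min\{1,2\nu_F/s\}\,ds.
\]

\emph{Step 2: $\EE\Psi$ is at most the left side of \eqref{eq:int}.} We first show that, for vertices $F'\subseteq F$ and $s\ge|F|$,
\begin{equation}\label{eq:node}
\EE\min\{1,2\nu_F/s\}\le w(F)/w(F').
\end{equation}
The case $F'=F$ is clear. Otherwise write $w=w(F)$ and $w'=w(F')$, and let $p$ be the probability that the path from $F'$ visits $F$. The expected number of singleton paths that visit both sets is $pw'$. Every singleton path that visits either set starts inside $F$, so $w+w'-pw'\le|F|$. It follows that $(1-p)w'\le|F|/2\le s/2$.

If the path from $F'$ misses $F$, it is vertex-disjoint from every path from a singleton to $F$. Disjoint paths use independent parent choices. Summing over such pairs of paths gives
\[
\EE\big[\nu_F\mathbf 1\{\text{the path from $F'$ misses }F\}\big]\le(1-p)(w-pw').
\]
The left side of \eqref{eq:node} is therefore at most
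\[
p+\frac2s(1-p)(w-pw')\le p+\frac{w-pw'}{w'}=\frac w{w'}.
\]

Now let $F_j(s)$ be the largest member of $\mathcal K_j$ of size at most $s$. Averaging over the parent choices,
\[
\EE\Psi=\sum_j\int_1^N\frac{\EE\min\{1,2\nu_{F_j(s)}/s\}}{w(F_j(s))}\,ds.
\]
The integrand is at most $\min\{1,2/s\}$, and hence at most $1/\ell_j(s)$ if $\ell_j(s)\le\max\{1,s/2\}$. Otherwise $\ell_j(s)$ is attained by a window $J$ with $|J|>|\rho(J)|/2$. Then $F'=\rho(J)$ belongs to $\mathcal K_j$, lies inside $F_j(s)$, and has $w(F')\ge|J|$. By \eqref{eq:node}, the integrand is again at most $1/\ell_j(s)$.

\emph{Step 3: $\Psi\ge N\log N$ for every outcome.} For $0<z\le s$, define
\[
G_s(z)=z\log z+\int_z^s\min\{1,2z/y\}\,dy,\qquad G_s(0)=0.
\]
We claim that $G_s(a)+G_s(b)\ge G_s(a+b)$ for $0<b\le a$ and $a+b\le s$. The difference of the two sides is nondecreasing in $s$, because $z\mapsto\min\{1,2z/s\}$ is subadditive. At $s=a+b$ it equals $(a+b)f(b/(a+b))$, where
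\[
f(x)=2x(1-\ln(2x))-h_2(x)
\]
and $h_2$ is the binary entropy. We have $f(0)=f(1/2)=f'(1/2)=0$ and
\[
f''(x)=\frac1x\Big(\frac1{(1-x)\ln2}-2\Big).
\]
With $x_0=1-1/(2\ln2)$, the function $f$ is convex on $[x_0,1/2]$, hence nonnegative there. It is concave on $[0,x_0]$ with nonnegative endpoint values. This proves the claim.

By induction, the terms of $\Psi$ indexed by the strict descendants of $F$ sum to at least $G_{|F|}(\nu_F)$. For a singleton, both quantities are zero. Otherwise each child $F'$, together with its descendants, contributes at least $G_{|F|}(\nu_{F'})$, and the claim combines these contributions. At the root we get $\Psi\ge G_N(N)=N\log N$.
\end{IEEEproof}

\subsection{The cost of a sequence of configurations}

The next lemma assumes nothing about dependence over time. This is what lets the converse cover all block codes.

\begin{lemma}\label{lem:orient}
Let a bipartite graph have girth greater than $D^k$, where $D\ge2$. Suppose its edges carry at most $D$ labels, distinct at each vertex. For any random edges $e_1,\dots,e_m$, there is a function $Z$ of $e^m$ with
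\[
\HH(Z)\le m\log3+\HH(e^m)/k
\]
and the following property. For each value $z$ and each $t$, one side of the graph can be designated so that, given $Z=z$, the sequence of all $m$ endpoints on that side determines $e_t$.
\end{lemma}

\begin{IEEEproof}
We define records $Q_1,\dots,Q_m$ recursively. Call an edge \emph{likely} at time $t$ if, given $Q^{t-1}$, it equals $e_t$ with probability at least $D^{-k}$. There are at most $D^k$ likely edges, so they form a forest. Root its components by a fixed rule. Each likely edge is then determined by its child endpoint.

If $e_t$ is likely, let $Q_t$ and $Z_t$ both be the side of its child endpoint. Otherwise let $Q_t=e_t$, and let $Z_t$ be a flag together with the label of $e_t$. Put $Z=(Z_1,\dots,Z_m)$.

Each record of the second kind has conditional probability below $D^{-k}$. Their expected number is thus at most $\HH(Q^m)/(k\log D)\le\HH(e^m)/(k\log D)$. This gives the bound on $\HH(Z)$.

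An endpoint and a label determine an edge. Given $Z$, either endpoint sequence therefore determines all edges of the second kind, hence all records and all forests. A likely $e_t$ is then determined from the side of its child endpoint.
\end{IEEEproof}

\begin{lemma}\label{lem:block}
Any random sequence of $n$ configurations, with link variables $U_i^n$ and secrets $S^n$, satisfies
\[
\big(1+O(1/k)\big)\sum_{i=1}^L\HH(U_i^n)\ge nk\Lambda_N-O(n)-L\big(nkL-\HH(S^n)\big).
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: side information.} We construct side information $Z$ and partitions $\mathcal P_h,\dots,\mathcal P_0$ of the times $[n]$, starting from $\mathcal P_h=\{[n]\}$. For $\tau=h,\dots,1$, condition on the side information produced so far, which determines $\mathcal P_\tau$. For each block of $\mathcal P_\tau$ and each intersecting pair of windows, apply Lemma~\ref{lem:orient} to the level-$\tau$ edges \eqref{eq:edge} at the times of that block. Append all the resulting variables to $Z$. Obtain $\mathcal P_{\tau-1}$ by splitting each block according to the pattern of designated sides.

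The numbers of levels, pairs and blocks are bounded in terms of $N$ alone. The chain rule gives
\begin{equation}\label{eq:Z}
\HH(Z)\le O(n)+O(1/k)\sum_i\HH(U_i^n).
\end{equation}

\emph{Step 2: nested knowledge.} Fix a value $z$ and a time $t$. In this step, ``determines'' is meant conditionally on $Z=z$. Let $P_\tau$ be the block of $\mathcal P_\tau$ containing $t$, so that $P_0\subseteq\dots\subseteq P_h$. Put $\Omega_\tau(J)=(\sigma_{J,t'}^\tau)_{t'\in P_\tau}$. Then $\Omega_\tau(J)$ determines $\Omega_{\tau-1}(J)$.

For distinct intersecting windows $J,K$, the side designated at level $\tau$ is constant on $P_{\tau-1}$. So either $\Omega_\tau(J)$ determines $\Omega_{\tau-1}(K)$, or $\Omega_\tau(K)$ determines $\Omega_{\tau-1}(J)$. Define
\[
\mathcal D_\tau(J)=\{J':\Omega_\tau(J)\text{ determines }a_{J',t}\}.
\]
These sets contain $J$ and are nondecreasing in $\tau$. Their total size is less than $h$, so there is a level $\tau\ge1$ with $\mathcal D_\tau(J)=\mathcal D_{\tau-1}(J)$ for every $J$. Denote these sets by $\mathcal D(J)$. For intersecting $J,K$, one of $\mathcal D(J),\mathcal D(K)$ then contains the other.

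Write $J\to K$ if $J\cap K\ne\emptyset$ and $\mathcal D(J)\subseteq\mathcal D(K)$. Let $\rho_t(J)$ be the union of all windows reachable from $J$, including $J$. Since $J\to K$ implies $\rho_t(K)\subseteq\rho_t(J)$, the map $\rho_t$ satisfies the hypothesis of Lemma~\ref{lem:comb}.

The set $\rho_t(J)$ is an interval, and each of its links lies in some reachable window $K$. For that window, $J\in\mathcal D(K)$. Hence $U_i^n$ determines $a_{J,t}$ for each of the $|\rho_t(J)|-1$ links $i$ in $\rho_t(J)$.

\emph{Step 3: counting entropy.} Keep $z$ fixed, and order the pairs $(J,t)$ by decreasing $|\rho_t(J)|$. Let $\eta_{J,t}$ be the entropy of $a_{J,t}$ given the earlier shares and $Z=z$. By Step~2 and the chain rule,
\begin{equation}\label{eq:layers}
\sum_i\HH(U_i^n|Z=z)\ge\sum_{J,t}(|\rho_t(J)|-1)\,\eta_{J,t}
=\sum_{s=1}^L\HH\big((a_{J,t}:|\rho_t(J)|>s)\,\big|\,Z=z\big).
\end{equation}
Define $\ell_{j,t}(s)$ from $\rho_t$ as in Lemma~\ref{lem:comb}. The shares in the $s$th term determine the secret $S_{j,r}$ at time $t$ whenever $r>\ell_{j,t}(s)$. By \eqref{eq:length}, these secrets have
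\[
k\sum_t\Big(\sum_j\frac1{\ell_{j,t}(s)}-1\Big)
\]
bits in total. Any $b$ of the $nkL$ bits of $S^n$ have entropy at least $b-(nkL-\HH(S^n|Z=z))$ given $Z=z$. By Lemma~\ref{lem:comb}, the right side of \eqref{eq:layers} is at least
\[
nk\Lambda_N-L\big(nkL-\HH(S^n|Z=z)\big).
\]
Average over $z$, and use $\HH(S^n|Z)\ge\HH(S^n)-\HH(Z)$ together with \eqref{eq:Z}.
\end{IEEEproof}

\subsection{From codes to configurations}

Fix $k$ and a sequence of codes for $q_k$ with total variation $\epsilon_n\to0$. We may assume $R_0+\dots+R_L\le k\Lambda_N$, since otherwise \eqref{eq:conv} already holds. Below, $S^n$ denotes the secrets output by the code, and $o(n)$ refers to $n\to\infty$ with $k$ fixed.

\begin{lemma}\label{lem:extract}
There are a random variable $\xi$, independent of the messages and actions, and $n$ random configurations with secrets $S^n$, whose link variables $\hat U_i^n$ satisfy
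\[
\HH(\hat U_i^n|\xi)\le n\big(R_0+R_i+O(\log k)\big)+o(n),\qquad i\in[L].
\]
\end{lemma}

\begin{IEEEproof}
Let $M=(M_0,\dots,M_L)$ and $V_j=(M_0,M_{j-1},M_j)$. The line structure has two consequences. Given $M$, the sequences $X_j^n$ are independent, and the law of $X_j^n$ depends only on $V_j$. Given $(M_0,M_i)$, the pairs $(V_i,S_i^n)$ and $(V_{i+1},S_{i+1}^n)$ are independent.

\emph{Step 1: a divergence bound.} For each agent $j$,
\begin{align}
\sum_t\EE\,\DD(P_{Y_{j,t}|V_j,S_{j,t}}\|\mu)
&\le\HH(V_j)-\HH(Y_j^n|S_j^n)-\sum_t\EE\log\mu(Y_{j,t})\notag\\
&\le\HH(V_j)+2n\log(1/\pi)+o(n)=O(nk)+o(n).\label{eq:budget}
\end{align}
The second line uses continuity of entropy in total variation and the bound $q_k(y_j|s_j)\le\pi^{-2}\mu(y_j)$.

\emph{Step 2: resampling the sets to make them intersect little.} Treat the alphabets $\mathcal U_i$ as disjoint, and order their union. Let $\xi=(\xi_{t,u})$ consist of independent uniform variables on $[0,1]$, one for each time $t$ and element $u$.

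For each $j$ and $t$, we generate $\tilde Y_{j,t}=(\tilde B_{j-1,t},\tilde A_{j,t})$ from the law $P_{Y_{j,t}|V_j,S_{j,t}}$, one membership bit at a time in this order. For $u\in\mathcal U_i$, let $\alpha_{t,u}$ be the conditional probability of including $u$ in $\tilde A_{i,t}$, given $V_i$, $S_{i,t}$ and the earlier bits of $\tilde Y_{i,t}$. Let $\beta_{t,u}$ be the corresponding probability for $\tilde B_{i,t}$ at Agent $i+1$. Set
\[
u\in\tilde A_{i,t}\iff\xi_{t,u}<\alpha_{t,u},\qquad
u\in\tilde B_{i,t}\iff\xi_{t,u}>1-\beta_{t,u}.
\]
Each agent uses each $\xi_{t,u}$ at most once. So, for each $j$ separately, $\tilde X_{j,t}=(S_{j,t},\tilde Y_{j,t})$ has the same law as $X_{j,t}$ given $M$.

For $\alpha>\theta=8\pi$, the binary divergence satisfies $d(\alpha\|\pi)\ge\alpha\log(\alpha/(e\pi))\ge\alpha$. The chain rule for divergence and \eqref{eq:budget} give
\begin{equation}\label{eq:heavy}
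\sum_{t,u}\EE\big[\alpha_{t,u}\mathbf 1\{\alpha_{t,u}>\theta\}+\beta_{t,u}\mathbf 1\{\beta_{t,u}>\theta\}\big]\le O(nk)+o(n).
\end{equation}

\emph{Step 3: most times are good.} Call $t$ \emph{good} if $\tilde X_t$ lies in the support of $q_k$ and, for every $i$, each $u\in\tilde A_{i,t}\cap\tilde B_{i,t}$ has both $\alpha_{t,u}>\theta$ and $\beta_{t,u}>\theta$.

For every action tuple $x$, conditional independence of the original actions gives
\[
\PP(\tilde X_t=x|M)\le\min_j\PP(X_{j,t}=x_j|M)\le\PP(X_t=x|M)^{1/N}.
\]
By Jensen's inequality, $\tilde X_t$ leaves the support with probability at most $|\mathcal X|\epsilon_n^{1/N}$, where $\mathcal X$ is the joint action alphabet. This tends to zero because $k$ is fixed.

If $u\in\tilde A_{i,t}\cap\tilde B_{i,t}$ and $\alpha_{t,u}\le\theta$, then $\xi_{t,u}<\theta$ and $\beta_{t,u}>1/2$. These last two events are independent, since $\beta_{t,u}$ depends only on the code and on earlier components of $\xi$. The case $\beta_{t,u}\le\theta$ is symmetric. By \eqref{eq:heavy}, the expected number of times that are not good is at most $\theta\,O(nk)+o(n)=O(n/k)+o(n)$.

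\emph{Step 4: choosing configurations.} At a good time $t$, the definition of $q_k$ provides a configuration with the secrets output at time $t$ and with $\hat U_{i,t}\in\tilde A_{i,t}\cap\tilde B_{i,t}$ for all $i$. Choose one by a fixed rule. At any other time, use a default configuration that has the required secrets and depends only on them.

Fix a link $i$, and put
\[
E=(\xi,V_i,S_i^n),\qquad E'=(\xi,V_{i+1},S_{i+1}^n),\qquad E_0=(\xi,M_0,M_i).
\]
The variable $E$ determines the lists $\{u\in\mathcal U_i:\alpha_{t,u}>\theta\}$. By \eqref{eq:heavy}, their expected size, averaged over $t$, is at most $O(k^3)+o(1)$. Given $E$, we can describe $\hat U_{i,t}$ by one bit saying whether $t$ is good, followed by either a position in the list or the $kL$ secret bits. Jensen's inequality and Step~3 give
\[
\HH(\hat U_i^n|E)\le O(n\log k)+o(n).
\]
The same bound holds given $E'$. Since $E$ and $E'$ both contain $E_0$ and are independent given $E_0$,
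\[
\HH(\hat U_i^n|E_0)\le\HH(\hat U_i^n|E)+\HH(\hat U_i^n|E')+\II(E;E'|E_0)\le O(n\log k)+o(n).
\]
Adding $\HH(M_0,M_i)\le n(R_0+R_i)+2$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}, part 2]
The secrets are uniform under $q_k$, and $\xi$ is independent of the code. Hence $\HH(S^n|\xi)=nkL-o(n)$. Apply Lemma~\ref{lem:block} to the configurations of Lemma~\ref{lem:extract}, conditionally on $\xi$, and average over $\xi$. Dividing by $n$ and letting $n\to\infty$ gives
\[
\big(1+O(1/k)\big)\Big(LR_0+\sum_{i=1}^LR_i+O(\log k)\Big)\ge k\Lambda_N-O(1).
\]
This implies \eqref{eq:conv}, which is preserved when we take the closure of the achievable rates.
\end{IEEEproof}

\end{document}
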